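# A Chi-Square Law Between Compressive and Noisy Binary Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive binary search and noisy binary search are the cases $p=2$ and $p=\infty$ of one problem: locate a single entry of amplitude $\mu$ among $n$, using $m$ adaptive noisy projections onto vectors of unit $\ell_p$ norm. We solve this problem asymptotically for every $p$ in between. For fixed $p$, the smallest probability of error approaches the chance that a chi-square variable with $p$ degrees of freedom exceeds $m\mu^2/n^{2/p}$. We obtain the sharp SNR requirement uniformly over $2\le p\le\infty$. Reallocating measurements among the steps of a binary search comes within a constant factor of this requirement exactly when $p$ is bounded.

## I. Introduction

Let $\boldsymbol x=\mu\boldsymbol e_j\in\mathbb R^n$, where $\mu>0$ and $n$ is a power of two. The index $j$ is to be found from
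$$y_i=\langle \boldsymbol a_i,\boldsymbol x\rangle+z_i,\qquad i=1,\dots,m.$$
The $z_i$ are independent $\mathcal N(0,1)$ variables, and each $\boldsymbol a_i$ may depend on earlier observations.

For $\|\boldsymbol a_i\|_2=1$, the compressive binary search (CBS) of Davenport and Arias-Castro [1] bisects the index set with Haar wavelets. Malloy and Nowak [2] rebalanced the measurements among its steps. They obtained error probability at most $\delta$ when $m\ge2\log_2n$ and
$$m\mu^2\ge16\,n\log\Big(\frac1{2\delta}+1\Big),$$
which removed a factor of $\log\log n$ from [1]. They noted that the same factor arises in noisy binary search, where its removal takes more elaborate algorithms. Their explanation was that a CBS measurement gains reliability as its support shrinks.

The rate of this gain can be varied by requiring instead that
$$\|\boldsymbol a_i\|_p\le1,\qquad 2\le p\le\infty .$$
A Haar wavelet on $N$ indices then has SNR $\mu^2N^{-2/p}$. The case $p=2$ is CBS. At $p=\infty$ all such queries are equally reliable, and we have noisy binary search with Gaussian noise. What is the best possible performance in between, and where does a good allocation stop being enough?

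We show that, when $m/\log n\to\infty$, the exact requirement for error probability $\delta$ is
$$m\mu^2=(1+o(1))\,(n^{2/p}-1)\,\chi^2_p(\delta),\tag{1}$$
uniformly in $p$. Here $\chi_p^2(\delta)$ is the upper $\delta$-quantile of the chi-square law with $p$ degrees of freedom, and $p$ need not be an integer. The right side moves from $2n\log(1/\delta)$ at $p=2$ to its limit $2\log n$ at $p=\infty$. As $p\to\infty$, the best allocation for CBS exceeds (1) by a factor asymptotic to $\log_2\min(p,\log n)$.

## II. Main Result

Let $\mathbb P_e^*$ be the infimum of the worst-case error probability over all adaptive procedures. A procedure may be randomized and may know $\mu$. Logarithms are natural unless marked, and $Q$ is the Gaussian tail function. Put
$$r=p/2,\qquad \kappa=\min(p,\log n),\qquad \Theta=2\int_0^{\log n}e^{2u/p}\,du=p\,(n^{2/p}-1),$$
so that $\Theta=2\log n$ when $p=\infty$.

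Let $g_r(u)=u^{r-1}e^{-u}/\Gamma(r)$, $u>0$, be the gamma density and $G_r$ its distribution function. Both are zero for $u\le0$. We use
$$\mathbb P(\chi_p^2\le\lambda)=G_r(\lambda/2),\qquad G_r=G_{r+1}+g_{r+1}.\tag{2}$$

The procedure that is optimal for fixed $p$ is outlined in Fig. 1. It divides the indices into bins and gives each bin a score. The score is the margin by which the bin's log-likelihood ratio exceeds a rising threshold. Each bin is measured with precision proportional to its score. Only a small fraction of the bins survive, and CBS finishes the search among them.

> **Screening followed by CBS**
>
> parameters: levels $0<\eta<\xi<A$, step size $h$, number of rounds $R$, number of bins $B$ (a power of two)
>
> initialize: split $\{1,\dots,n\}$ into $B$ equal bins with scores $X_b=\xi$; bin $b$ is *active* while $X_b\in[\eta,A]$
>
> repeat $R$ times
> 1. precisions: $v_b=2hX_b$ for active bins, and $v_b=0$ otherwise
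> 2. measure: $w_b=v_b\mathbf 1\{j\in\text{bin }b\}+\sqrt{v_b}\,\zeta_b$, with $\zeta_b$ i.i.d. $\mathcal N(0,1)$
> 3. update the active bins: $X_b\leftarrow X_b+w_b-v_b/2-(r-1)h$
>
> output: the result of CBS on the bins with $X_b\ge\eta$

*Fig. 1. The procedure for fixed $p$.*

Step 2 is implemented with a $B\times B$ Hadamard matrix $U$. Let
$$k=\big\lceil (n/B)^{1/r}\|v\|_r/(B\mu^2)\big\rceil .$$
For each row $l$, measure $k$ times with the vector equal to $\mu^{-1}U_{lb}\sqrt{v_b/(Bk)}$ on bin $b$. These vectors have $\ell_p$ norm at most one. Correlating the $Bk$ observations with column $b$ of $U$ and dividing by $\sqrt{Bk}$ gives $\sqrt{v_b}\,\mathbf 1\{j\in\text{bin }b\}+\zeta_b$. The $\zeta_b$ are independent because the columns are orthogonal. A round therefore takes at most
$$B+\frac{n^{1/r}}{\mu^2}\Big(\frac1B\sum_bv_b^r\Big)^{1/r}\tag{3}$$
measurements.

**Theorem 1.** *Let $n\to\infty$ and $m/\log n\to\infty$, and allow $p\in[2,\infty]$ to depend on $n$.*

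*(a) If $p\to p_0<\infty$ and $m\mu^2/n^{2/p}\to\lambda\in(0,\infty)$, then*
$$\mathbb P_e^*\to\mathbb P(\chi^2_{p_0}>\lambda).$$

*(b) If $p\to\infty$ and $m\mu^2/\Theta\to\lambda\in(0,\infty)$, then $\mathbb P_e^*\to1$ for $\lambda<1$ and $\mathbb P_e^*\to0$ for $\lambda>1$.*

*The lower bounds on $\mathbb P_e^*$ hold with no assumption on $m$.*

For fixed $\delta\in(0,1)$, let $\mu_\delta$ be the infimum of the amplitudes for which $\mathbb P_e^*\le\delta$. Theorem 1 implies that $\mu_\delta$ satisfies (1) along every sequence of values of $p$. To see this, pass to a subsequence on which $p$ converges in $[2,\infty]$. Then use that $\chi_p^2(\delta)/p\to1$ as $p\to\infty$, and that $\mathbb P_e^*$ is non-increasing in $\mu$ because sensing vectors can be scaled down.

The proof uses two lemmas. The first is a bound for all procedures, valid for every $n$ and $m$.

**Lemma 1.** *Let $2\le p<\infty$, $\xi>0$ and $\omega>1$. Suppose that $T:=2\xi n^{1/r}$ exceeds $m\mu^2$, and put*
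$$D=\log(n/\omega)+(r-1)\log(1-m\mu^2/T).$$
*If $\xi+D>0$, then*
$$1-\mathbb P_e^*\le\frac1\omega+\frac{G_r(\xi)}{G_{r+1}(\xi+D)}.$$

*Proof.* We may assume $p>2$. The case $p=2$ follows by letting $p\downarrow2$, since $\|\boldsymbol a\|_p\le\|\boldsymbol a\|_2$.

Embed the experiment in continuous time. Set $\boldsymbol a(t)=\boldsymbol a_i$ for $(i-1)\mu^2<t\le i\mu^2$. Under $\mathbb P_j$ let $dY=a_j(t)\,dt+dW$, where $W$ is a Brownian motion and $a_j(t)$ is the $j$th entry of $\boldsymbol a(t)$. The increment of $Y$ over the $i$th interval, divided by $\mu$, serves as $y_i$. Let $\mathbb P_0$ be the law of the same procedure when $Y=W$. The likelihood ratio $L_j(t)$ of $\mathbb P_j$ to $\mathbb P_0$ satisfies $L_j(0)=1$ and $dL_j=L_ja_j\,dY$.

For $0\le t<T$ define
$$\ell(t)=-\xi+(r-1)\log\frac{T}{T-t},\qquad V(t,L)=L\,G_{r+1}\big(\log L-\ell(t)\big).$$
Write $X=(\log L-\ell(t))_+$. By (2),
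$$\partial_LV=G_r(X),\qquad L^2\partial_L^2V=\frac{e^{\ell}X^{r-1}}{\Gamma(r)},\qquad \partial_tV=-\frac{r-1}{T-t}\cdot\frac{e^{\ell}X^r}{\Gamma(r+1)}.$$
These derivatives are continuous because $r>1$. By Itô's formula, the drift of $V(t,L_j(t))$ under $\mathbb P_0$ is
$$\frac{e^{\ell}}{\Gamma(r+1)(T-t)}\Big[rX^{r-1}\beta-(r-1)X^r\Big],\qquad \beta=\tfrac12a_j^2\,(T-t).$$
Young's inequality bounds the bracket by $\beta^r$. All powers of $T-t$ then cancel, and the drift is at most
$$\frac{e^{-\xi}\,T^{r-1}}{2^r\,\Gamma(r+1)}\,|a_j|^p=\frac nT\,g_{r+1}(\xi)\,|a_j|^p.$$

The stochastic integral in Itô's formula is a martingale, since $\partial_LV$ and $a_j$ are bounded. We average over $j$, use $\sum_j|a_j|^p\le1$, and integrate up to $t=m\mu^2<T$. This gives
$$\frac1n\sum_j\mathbb E_0V(t,L_j)\le G_{r+1}(\xi)+g_{r+1}(\xi)=G_r(\xi).$$
Now $\mathbb E_0V(t,L_j)=\mathbb E_jG_{r+1}(\log L_j-\ell(t))$, and $\log(n/\omega)-\ell(t)=\xi+D$. Markov's inequality yields
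$$\frac1n\sum_j\mathbb P_j(L_j>n/\omega)\le\frac{G_r(\xi)}{G_{r+1}(\xi+D)}.$$
Finally, the output $\hat\jmath$ satisfies
$$\frac1n\sum_j\mathbb P_j(\hat\jmath=j,\ L_j\le n/\omega)\le\frac1\omega\sum_j\mathbb P_0(\hat\jmath=j)=\frac1\omega .$$
The sum of the last two bounds is at least the average probability of success. ∎

Young's inequality is tight when $a_j^2\,dt=2X\,dt/(T-t)$. On the clock $\log\frac T{T-t}$, this says that precision accrues at rate $2X$ while the threshold $\ell$ rises at rate $r-1$. Fig. 1 is a discretization of this rule.

The second lemma carries the allocation of [2] over to the $\ell_p$ norm. CBS on $N=2^{s_0}$ indices has $s_0$ steps. Step $s$ takes $m_s$ measurements with a vector that is constant in magnitude on the $N2^{1-s}$ remaining indices, positive on one half and negative on the other. It keeps the half indicated by the sign of their sum. Put
$$c_s=(N2^{1-s})^{2/p},\qquad C_N=\sum_{s=1}^{s_0}c_s .$$
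If the earlier steps were correct, step $s$ errs with probability $Q(\sqrt{m_s\mu^2/c_s})$. For finite $p$,
$$C_N=\frac{N^{2/p}-1}{1-2^{-2/p}}\le pN^{2/p},\tag{4}$$
because $1-2^{-2/p}\ge1/p$.

**Lemma 2.** *For $N\ge2$ and $0<\delta<1$, some allocation gives CBS error probability at most $\delta$ with at most*
$$\log_2N+\frac{2C_N}{\mu^2}\log\frac{\min(ep,\log_2N)}{\delta}$$
*measurements.*

*Proof.* Let $\pi_s=c_s/C_N$ and $m_s=\lceil2\mu^{-2}c_s\log(1/(\delta\pi_s))\rceil$. Step $s$ errs with probability at most $\delta\pi_s$. Moreover,
$$\sum_sm_s\le s_0+2\mu^{-2}C_N\big(H(\pi)+\log(1/\delta)\big),$$
where $H$ denotes entropy. Clearly $H(\pi)\le\log s_0$. Also, $\pi$ is a truncated geometric law with mean at most $(1-2^{-2/p})^{-1}\le p$. A law on the positive integers with mean at most $p$ has entropy at most $\log(ep)$. ∎

*Proof of Theorem 1.*

*Converse in (a).* Apply Lemma 1 with a fixed $\xi>\lambda/2$ and $\omega=\sqrt n$. Since $m\mu^2/T\to\lambda/(2\xi)<1$, we have $D\to\infty$. Hence $\limsup(1-\mathbb P_e^*)\le G_{p_0/2}(\xi)$. Let $\xi\downarrow\lambda/2$.

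*Converse in (b).* First let $p$ be finite. Choose $\epsilon\in(0,1)$ with $\lambda<(1-\epsilon)^2$, and take $\xi=(1-\epsilon)r$ and $\omega=n^{\epsilon/2}$. For large $n$ we have $m\mu^2/T\le(1-\epsilon)(1-n^{-1/r})$. Therefore
$$D\ge r\log\big(\epsilon n^{1/r}+1-\epsilon\big)-\tfrac\epsilon2\log n\ge\tfrac\epsilon2\log n,$$
where the second inequality is concavity of the logarithm.

Put $D'=\frac\epsilon2\min(r,\log n)\le D$. On $(0,\xi+D']$ we have $(\log g_{r+1})'(u)=r/u-1\ge\epsilon/2$, so
$$G_{r+1}(\xi+D)\ge\int_0^\xi g_{r+1}(u+D')\,du\ge e^{\epsilon D'/2}\,G_{r+1}(\xi).$$
Once $\epsilon r\ge1$, the density $g_r$ increases on $[0,\xi]$, and hence
$$G_{r+1}(\xi)=\int_0^\xi\frac ur\,g_r(u)\,du\ge\frac{\xi}{2r}\,G_r(\xi).$$
Lemma 1 now gives
$$1-\mathbb P_e^*\le n^{-\epsilon/2}+\frac2{1-\epsilon}\,e^{-\epsilon D'/2}\to0 .$$

For $p=\infty$, apply this argument with $p'=\log^2n$. Dividing the sensing vectors by $n^{1/p'}$ and multiplying $\mu$ by the same factor gives an admissible procedure for $p'$. That factor tends to one, and $p'(n^{2/p'}-1)\sim2\log n$.

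*Achievability in (a).* Fix $\xi,\epsilon>0$ with $2\xi+2\epsilon<\lambda$. We analyze Fig. 1 as if the budget were unlimited, and count a run that needs more than $m$ measurements as an error. All estimates are uniform over bounded $r\ge1$.

Given $j$, the scores are independent Markov chains. An active score at $u$ has increment
$$(\pm u-r+1)h+\sqrt{2hu}\,\zeta,$$
with the plus sign for the bin containing $j$ and the minus sign for an empty bin. Define
$$\mathcal G_\pm f(u)=uf''(u)+(\pm u-r+1)f'(u).$$
Direct differentiation gives
$$\mathcal G_+G_r=0,\qquad \mathcal G_-u^r=-r\,u^r .$$
Let $f$ be $G_r$ or $u\mapsto u_+^r$. Both are smooth on $[\eta/2,2A]$ and grow at most polynomially. A step from $[\eta,A]$ leaves $[\eta/2,2A]$ with probability exponentially small in $1/h$. By Taylor's theorem, the expected change of $f$ in one step from $u\in[\eta,A]$ is
$$h\,\mathcal G_\pm f(u)+O(h^{3/2}).\tag{5}$$
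Here and below, implied constants may depend on $\eta$, $A$ and $\tau:=Rh$, but not on $h$, $B$ or $n$.

Let $X(i)$ denote a bin's score after $i$ rounds. For the bin containing $j$, (5) gives $\mathbb E\,G_r(X(R))\ge G_r(\xi)-O(\sqrt h)$. Consequently
$$\mathbb P(\text{this bin is kept})\ge G_r(\xi)-G_r(\eta)-O(\sqrt h).\tag{6}$$

For an empty bin, put $q_i=\mathbb E\big[X(i)^r\,\mathbf 1\{\text{active after }i\text{ rounds}\}\big]$. By (5), $q_{i+1}\le(1-rh)q_i+O(h^{3/2})$. Thus $q_i\le\xi^re^{-rhi}+O(\sqrt h)$, and
$$\sum_{i=0}^{R-1}2h\,q_i^{1/r}\le\frac{2\xi h}{1-e^{-h}}+O(h^{1/(2r)}).\tag{7}$$
The right side tends to $2\xi$ as $h\to0$.

An empty bin is kept only if it is still active or its score exceeds $A$. For such a bin $e^{X(i)}$ is a supermartingale, because $\mathbb E\,e^{\sqrt v\,\zeta-v/2}=1$ and $r\ge1$. So an empty bin is kept with probability at most
$$q_R/\eta^r+e^{\xi-A}\le(\xi/\eta)^re^{-r\tau}+e^{\xi-A}+O(\sqrt h).\tag{8}$$

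We choose the parameters in the following order, all independently of $n$.

1. Take $\gamma\in(0,1/2)$ with $2p(2\gamma)^{1/r}\log(ep/\epsilon)\le\epsilon$.
2. Take $\eta<\xi$ with $G_r(\eta)\le\epsilon$.
3. Take $A>\xi$ and $\tau$ so large that the first two terms on the right of (8) sum to at most $\gamma/4$.
4. Take $h=\tau/R$ so small that (6) is at least $G_r(\xi)-2\epsilon$, (7) is at most $2\xi+\epsilon/2$, and (8) is at most $\gamma/2$.
5. Take $B$ large, as follows.

The empty bins are independent and identically distributed, and $0\le v_b\le2hA$ for every bin. We apply Chebyshev's inequality to the $R$ averages in (3) and to the fraction of bins kept. For large $B$, with probability at least $1-\epsilon$, at most $\gamma n$ indices are kept and screening takes at most
$$RB+(2\xi+\epsilon)\,n^{1/r}/\mu^2$$
measurements.

Pad the kept set to a power of two, $N\le2\gamma n$. By Lemma 2, (4) and the choice of $\gamma$, CBS on this set has error probability at most $\epsilon$ and takes at most $\log_2n+\epsilon n^{1/r}/\mu^2$ measurements. Since $RB+\log_2n=o(m)$ and $2\xi+2\epsilon<\lambda$, the total is below $m$ for large $n$. The probability of success is therefore at least $G_r(\xi)-4\epsilon$ for every $j$. Let $\epsilon\downarrow0$ and $\xi\uparrow\lambda/2$.

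*Achievability in (b).* Fix $\epsilon\in(0,1)$ with $(1+2\epsilon)^2<\lambda$. Put
$$B=2^{\lceil\sqrt\kappa\,\rceil},\qquad \rho=2(1+2\epsilon)^2\log B .$$
Note that $B^{2/p}\to1$. We search in stages, each of which splits the current set of $N$ indices into $B$ equal parts and keeps one. The stages end when $N<B$ or when $\lceil\kappa^2\rceil$ of them have been run. CBS then finishes the search.

A stage takes $M=\lceil\max(\rho N^{2/p}/\mu^2,\ \rho/\epsilon)\rceil$ measurements. The $i$th sensing vector equals $\mu^{-1}\sigma_{ib}\sqrt{\rho/M}$ on part $b$, where the $\sigma_{ib}$ are independent uniform signs. Its $\ell_p$ norm is at most one. The stage keeps the part that maximizes $S_b=M^{-1/2}\sum_i\sigma_{ib}y_i$.

For the correct part, $S_b\sim\mathcal N(\sqrt\rho,1)$. For any other part, $S_b$ is centered and sub-Gaussian with variance proxy $1+\rho/M\le1+\epsilon$. Comparing all the $S_b$ with $(1+\epsilon)\sqrt{2\log B}$ shows that the stage errs with probability at most $B^{-\epsilon^2}+B^{-\epsilon}$. The sum over all stages is $O(\kappa^2B^{-\epsilon^2})$, which tends to zero.

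To count the measurements, observe that
$$N^{2/p}\log B\le B^{2/p}\int_{\log(N/B)}^{\log N}e^{2u/p}\,du .$$
These ranges of integration lie in $[0,\log n]$ and do not overlap. There are at most $\log n/\log B$ stages. Together they take at most
$$(1+2\epsilon)^2B^{2/p}\,\Theta/\mu^2+O(\log n)$$
measurements.

For the final CBS, apply Lemma 2 with $\delta=1/\kappa$. It takes at most $\log_2n+O(C_N\log\kappa)/\mu^2$ measurements. There are two cases.

- If $N<B$, then $C_N=O(\sqrt\kappa)$, whereas $\Theta\ge2\kappa$.
- Otherwise $N\le n2^{-\kappa^2}$. For large $n$ this forces $\kappa=p\le\log n$. Then $C_N\le p\,n^{2/p}2^{-2p}$ by (4), whereas $\Theta\ge(1-e^{-2})\,p\,n^{2/p}$.

In both cases $C_N\log\kappa=o(\Theta)$. Since $\log n=o(m)$, the whole search fits in the budget for large $n$. ∎

We can now say how much allocation alone achieves. Let $\mu_\delta^{\rm CBS}$ be the infimum of the amplitudes at which CBS has error probability at most $\delta$ for some fixed allocation with $\sum_sm_s\le m$.

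**Theorem 2.** *Fix $\delta\in(0,1)$, and let $n\to\infty$ and $m/\log n\to\infty$. If $p$ is bounded, then so is $\mu_\delta^{\rm CBS}/\mu_\delta$. If $p\to\infty$, then*
$$\big(\mu_\delta^{\rm CBS}/\mu_\delta\big)^2=(1+o(1))\,\log_2\min(p,\log n).$$

*Proof.* The first claim follows from Lemma 2, (4) and (1). Now let $p\to\infty$. Then $C_n\sim\Theta/(2\log2)$ and $m\mu_\delta^2\sim\Theta$. It therefore suffices to show that $m(\mu_\delta^{\rm CBS})^2\sim2C_n\log\kappa$. Lemma 2 gives the upper bound.

For the lower bound, put $\rho_s=m_s\mu^2/c_s$. When $j$ is uniform, CBS succeeds with probability $\prod_s(1-Q(\sqrt{\rho_s}))$. An error probability of at most $\delta$ thus requires
$$\sum_sQ(\sqrt{\rho_s})\le\log\frac1{1-\delta}.$$
Fix $\epsilon\in(0,1)$ and let $\rho_*=2(1-\epsilon)\log\kappa$. Since $Q(\sqrt{\rho_*})=\kappa^{-1+\epsilon+o(1)}$, only $o(\kappa)$ steps can have $\rho_s<\rho_*$.

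Every $c_s$ is at most $c_1$, and the first $\lfloor\kappa\rfloor$ of them are at least $c_1/4$. The steps with $\rho_s<\rho_*$ therefore contribute $o(C_n)$ to $\sum_sc_s$. Hence
$$m\mu^2\ge\sum_sc_s\rho_s\ge(1-o(1))\,\rho_*C_n .$$
Let $\epsilon\downarrow0$. ∎

*Remark 1.* The two endpoints of (1) agree with familiar results. At $p=2$ the limiting error is $e^{-\lambda/2}$, the miss probability of a one-sided sequential probability ratio test. The resulting constant $2$, in place of the $16$ in [2], is known for coordinate-wise sequential sensing [3], [4]. That subject goes back to the scanning problems of [5], [6]. At $p=\infty$, the value $2\log n$ is Shannon's minimum energy for sending one of $n$ messages [7]. To our knowledge, the law between the endpoints is new. For example, at $p=4$ the limiting error is $(1+\lambda/2)e^{-\lambda/2}$, where $\lambda=m\mu^2/\sqrt n$.

*Remark 2.* The closest earlier work concerns search with size-dependent noise. Kaspi, Shayevitz and Javidi [8] and Chiu and Javidi [9] obtain optimal search rates when the noise is a fixed function of the fraction of the domain queried. There reliability saturates on small queries, and the search time is proportional to $\log n$. Lalitha, Ronquillo and Javidi [10] bound the expected search time under Gaussian noise that grows with the queried set. In Theorem 1(a), by contrast, reliability grows without bound and the first few halvings consume most of the budget. The error probability then has a non-degenerate limit, which the theorem identifies. Lemma 1 also applies to subset queries with noise variance $|S|^{2/p}$, because $|S|^{-1/p}\mathbf 1_S$ has unit $\ell_p$ norm. The matching procedures use signed vectors.

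*Remark 3.* Several ingredients are borrowed. Comparison with the zero signal is used in [4], and the last step of Lemma 1 is the usual change of measure in strong converses for channel coding. Hadamard multiplexing is classical [11], and screening before a final search is the idea behind distilled sensing [12]. Lemma 2 adapts the geometrically decreasing step errors of [2], which were extended to sparse signals in [13]. The stages in part (b) use random coding. The new ingredients are the potential $V$ and the sampling rule that makes it tight.

*Remark 4.* Theorem 2 places the $\log\log n$ penalty of bisection with repeated queries [14], [15] at one end of a continuum. The penalty is the entropy of the cost profile $c_s/C_n$. It is bounded for CBS, grows like $\log p$, and saturates at $\log\log n$ once $p$ reaches $\log n$. The procedure of Fig. 1 is optimal only asymptotically, and we have not tried to make $B$ and $R$ small enough for practical use.
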